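# Unique Equilibrium Under Real-Time Pricing Feedback With Gaussian Load Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper studies demand response as a finite-horizon game in which each consumer chooses a bounded load slot by slot, using its own measurements, public signals, and past prices. Costs are smooth and strongly convex, private signals are finite valued and independent across consumers, and the expected price is a nondecreasing function of the average load with bounded slope and curvature. The metered load contains white Gaussian noise. We prove that the game has exactly one Nash equilibrium, among all history-dependent and randomized strategies, once the standard deviation of the noise exceeds a certain multiple of one consumer's maximum load. The multiple is polynomial in the horizon and in the ratio of the model's bounds, and it does not depend on the number $N$ of consumers. Its order in $N$ is optimal. Below a fixed noise level, a system with linear pricing has three equilibria over two slots, and over $O(\log N)$ slots it has equilibria whose total loads differ by a fixed fraction of demand. The results are applied to heating, ventilation, and air conditioning (HVAC) systems.**

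*Index Terms*—**Asymmetric information, demand response, dynamic game, load shifting, Nash equilibrium, real-time pricing (RTP).**

## I. INTRODUCTION

Real-time pricing closes a loop between an energy provider and its consumers: the load sets the price, and the price shapes the load. To match supply through this loop, the provider must be able to predict its outcome. Ma, Hu, and Spanos [1] gave a sufficient pricing condition for a unique equilibrium in a single time slot and applied it to HVAC consumers. They asked which conditions are necessary, and what happens when load is shifted across slots.

For schedules fixed in advance, much is now known. Uniqueness follows from monotonicity or from the structure of the constraints [2], [3], and Harks [4] has characterized the classes of price functions that guarantee it. These models contain no feedback. In real time, a consumer knows its own temperature and reads past prices to estimate what the others need. It can then move the price to mislead them, and consumers can use the price history to reward or punish each other.

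Results that allow feedback are more restricted. Closed-loop equilibria have been constructed in linear-quadratic games with observed states [5], [6]. With private information, the literature studies linear equilibria of Gaussian models [7]–[9], proves uniqueness within a Markov class when beliefs do not depend on strategies [10], or obtains approximate equilibria [11]. The closest results are the anti-folk theorems [12]–[15], by which noisy aggregate observations make the players of a large game behave approximately as if they had no influence. Approximate price taking does not give a unique prediction, and even a small multiplicity in late slots can serve as a reward in earlier ones [16].

This paper makes two contributions.

1. Under the cost, signal, and pricing assumptions of Section III, Gaussian noise above a level independent of $N$ gives existence and exact uniqueness of the equilibrium of the real-time game. Load limits, nonquadratic costs that couple the slots, and nonlinear prices are allowed. The aggregate price feedback need not be weak.
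2. Noise of this order is necessary for such a guarantee. Without it, uniqueness can fail even when the condition of [1] holds in every slot.

We know of no earlier theorem that gives uniqueness among all strategies for this class of games.

Section II collects the tools and Section III defines the game. Section IV states the main theorems, Section V treats HVAC consumers, and Section VI describes the counterexample. Section VII concludes. The proofs are in the appendices.

## II. PRELIMINARIES

### A. Noncooperative Game

*Definition 1:* In a game with costs $J_i$, a strategy profile $x$ is a Nash equilibrium if $J_i(x)\le J_i(x_i',x_{-i})$ for every player $i$ and every strategy $x_i'$.

*Lemma 1 [17]:* If $A\subset\mathbb R^n$ is nonempty, compact, and convex and $\Psi:A\to\mathbb R^n$ is continuous, then some $a\in A$ satisfies $\Psi(a)\cdot(a'-a)\ge0$ for all $a'\in A$.

### B. Relative Entropy

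*Lemma 2 [18], [19]:* Let $Q,\tilde Q$ be probability laws with expectations $E,\tilde E$ and relative entropy $\kappa=\mathrm{KL}(Q\|\tilde Q)$.

1. For any $\sigma$-field $\mathcal A$, $E\,\mathrm{KL}\big(Q(\cdot|\mathcal A)\,\|\,\tilde Q(\cdot|\mathcal A)\big)\le\kappa$.
2. $EX\le\kappa+\log\tilde Ee^X$.
3. If $\tilde Ee^{\tau(X-\tilde EX)}\le e^{a^2\tau^2/2}$ for all $\tau$, in particular if $|X|\le a$, then $|EX-\tilde EX|\le a\sqrt{2\kappa}$.
4. If $\tilde Ee^{|X|/a}\le2$ and $\kappa\le1$, then $|EX-\tilde EX|\le7a\sqrt\kappa$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|_{\mathcal A}=E[|X|^2\mid\mathcal A]^{1/2}$.

## III. PROBLEM FORMULATION

### A. System Model

There are $N$ consumers and $K$ slots. Loads are measured in units of the largest individual capacity.

At the start of slot $k$, everyone observes a public signal $w_0^k$, such as the weather, and consumer $i$ observes a private signal $w_i^k$. The sequences $w_0,w_1,\dots,w_N$ are independent and take finitely many values. Each may have any dependence over time. Consumer $i$ then chooses its load $l_i^k$ in a nonempty closed interval $S_i^k\subset[0,1]$, which may depend on $(w_0^{\le k},w_i^{\le k})$.

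At the end of the slot, the provider publishes the metered load and the price

$$y^k=\sum_i l_i^k+\xi^k,\qquad p^k=P_k(y^k/N). \tag{1}$$

The pricing functions $P_k$ are Lipschitz. The noises $\xi^k\sim\mathcal N(0,s^2)$ are independent of each other and of the signals. With $\bar l=N^{-1}\sum_il_i$, the expected price is $q_k(\bar l^k)$, where $q_k(u)=EP_k(u+\xi^k/N)$.

The load curtailment cost $V_i(l_i;w_0,w_i)$ is a function of the whole schedule $l_i\in[0,1]^K$. The model is common knowledge.

*Assumption 1:* The functions $V_i$ and $q_k$ are twice continuously differentiable on $[0,1]^K$ and $[0,1]$, and for some $\mu,B>0$,

$$2\mu I\preceq\nabla^2V_i\preceq BI,\qquad |\partial_kV_i|\le B,$$

$$|q_k|\le B,\qquad 0\le q_k'\le B,\qquad |q_k''|\le\min\{B,\mu N\}.$$

### B. Energy Consumption Game

A strategy $x_i$ assigns a load $x_i^k\in S_i^k$ measurably to each $(w_0^{\le k},w_i^{\le k},y^{<k})$. The consumer's own past loads are functions of these data. To allow private and public randomization, we append to every signal $w_j^k$, $j\ge0$, an independent uniform variable that affects neither costs nor constraints. Strategies that agree almost everywhere are identified.

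Consumer $i$ minimizes its expected curtailment cost plus its expected bill. This equals $J_i(x)=E\,c_i(x)$, where

$$c_i(l)=V_i(l_i)+\sum_kq_k(\bar l^k)\,l_i^k. \tag{2}$$

## IV. MAIN RESULTS

We first give the condition under which the feedback loop has one outcome.

*Theorem 1:* There is an absolute constant $c_0$ with the following property. If Assumption 1 holds and

$$s\ge s_0:=(2KB/\mu)^{c_0}, \tag{3}$$

then the game of Section III has exactly one Nash equilibrium. It uses no randomization and is continuous in the past metered loads.

*Proof:* See Appendix A. □

The threshold depends neither on $N$ nor on the laws or alphabets of the signals. The next theorem shows that it cannot be replaced by one that tends to zero with $N$.

*Theorem 2:* Let $0<s\le1/12$, and let $N$ be even and sufficiently large. The system of Section VI has linear pricing, satisfies Assumption 1 with $\mu=1$ and $B=2$, and satisfies the pricing condition of [1] in every slot. Moreover:

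1. for $K=2$, it has at least three Nash equilibria;
2. for some $K=O(\log N)$, it has two Nash equilibria whose total loads in the first slot differ by at least $s^2N/12$.

*Proof:* See Appendix B. □

*Remark 1:* For linear pricing, (3) says that the standard deviation of the price noise is at least $s_0$ times the largest price change one consumer can cause. If the uncontrolled load is Gaussian with variance proportional to $N$, this holds in all sufficiently large systems with fixed $K,B,\mu$. A provider with exact meters can add the noise itself, which perturbs the price by $O(1/N)$.

*Remark 2:* Rosen's monotonicity argument [20] does not apply directly, because two equilibria generate different price laws and different beliefs. Profiles at distance $\delta$ can shift the total load by $\sqrt N\delta$. We remove the predictable part of this shift by relabeling the price histories and show that the remainder is $O(\delta)$. We also show that a change of the price law acts on each marginal cost only through a term of size $N^{-1/2}$. These two facts eliminate $N$ from (3).

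## V. APPLICATION TO CONSUMERS WITH HVAC SYSTEMS

### A. Load Curtailment Cost

We take the thermal model and Taguchi loss of [1], add a heat gain $d_i$, and sum over the slots:

$$T_i(k)=T_i(k-1)+\beta_i\big(T^{\rm out}(k)-T_i(k-1)\big)+\gamma_il_i^k+d_i(k),$$

$$V_i=\theta_i\sum_k\big(T_i(k)-\hat T_i(k)\big)^2.$$

Here $0<\beta_i\le1$, $\theta_i>0$, and $\gamma_i\ne0$. The outdoor temperature is part of $w_0$. The initial temperature, target, and heat gain are functions of $(w_0,w_i)$.

The linear map from loads to temperatures has singular values in $[\,|\gamma_i|/2,\ |\gamma_i|/\beta_i\,]$. Hence

$$\tfrac12\theta_i\gamma_i^2I\preceq\nabla^2V_i\preceq2\theta_i\gamma_i^2\beta_i^{-2}I,\qquad |\partial_kV_i|\le2\theta_i|\gamma_i|T_{\max}/\beta_i,$$

where $T_{\max}$ bounds the temperature error.

### B. Real-Time Pricing

For $p^k=p_0^k+\lambda_ky^k$ with $\lambda_k\ge0$, we have $q_k(u)=p_0^k+N\lambda_ku$. The pricing part of Assumption 1 holds whenever $|p_0^k|+N\lambda_k\le B$. Thus Theorem 1 covers any bounded aggregate slope $N\lambda_k$. It does not require the bound $\lambda\le2\theta\gamma^2/(N-3)$ of [1].

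### C. Error Analysis

The *price-taking plan* $z$ is the profile that minimizes

$$E\Big[\sum_jV_j(z_j)+N\sum_k\int_0^{m^k}q_k(u)\,du\Big],\qquad m=E[\bar z\mid w_0], \tag{4}$$

among profiles that ignore $y$. Each $z_j$ is then optimal for consumer $j$ against the price path $q_k(m^k)$.

*Theorem 3:* Under the hypotheses of Theorem 1, the equilibrium $x$ satisfies

$$E|x_i-z_i|^2\le\frac CN\quad\text{for all }i,\qquad E\Big|\sum_ix_i-Nm\Big|^2\le CN,$$

where $C$ is at most a fixed power of $2KB/\mu$.

*Proof:* See Appendix C. □

If the provider chooses the tariff so that $Nm$ equals the supply, the matching error per consumer is therefore $O(N^{-1/2})$.

## VI. EXAMPLE WITH MULTIPLE EQUILIBRIA

Let $N=2n$, $\lambda=1/n$, $p^k=\lambda y^k$, and $V_i=\sum_k(l_i^k-1)^2$. The condition of [1] reads $(N-3)\lambda\le2$ and is satisfied.

There are $n$ *early* consumers, who choose loads in $[0,1]$ in slots $1,\dots,K-1$. At the start of slot $K-1$, each learns an independent fair bit $w_i\in\{0,1\}$, which is its compulsory load in slot $K$. The $n$ *late* consumers have no private signal. They consume nothing before slot $K$ and then choose a load in $[0,1]$.

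If the late consumers read a high price as a sign of a coming peak, they curtail. Early consumers with $w_i=1$ benefit from this and consume more, which confirms the reading. The opposite reading also confirms itself, and so does ignoring the price. This is related to signaling in oligopoly [21].

## VII. CONCLUSION

Under Assumption 1 and with independent finite-valued private signals, Gaussian load noise above a level independent of $N$ makes the equilibrium of real-time demand response unique. Smaller noise can leave equilibria whose loads differ in proportion to $N$.

We have not optimized the exponent $c_0$, so (3) gives a scaling law and no numerical design value. Correlated private signals, infinite horizons, and an efficient distributed algorithm for the exact equilibrium remain open.

## APPENDIX A
## PROOF OF THEOREM 1

Subtract $V_i(0)$ from each cost and divide all costs by $B$, so that $B=1$. Below, $C$ denotes a number bounded by a fixed power of $2K/\mu$. It may change from line to line, but no estimate is iterated over the slots, so the exponent remains absolute. We take $s$ larger than a suitable $C$, and in particular $s\ge100K^{3/2}$.

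The marginal costs are

$$F_i^k=\partial_kV_i(l_i)+q_k(\bar l^k)+q_k'(\bar l^k)\,l_i^k/N.$$

As functions of $(l_i,\bar l)$, both $c_i$ and $F_i$ are bounded by $C$ and $C$-Lipschitz. For $v=l-l'$,

$$\sum_iv_i\cdot\big(F_i(l)-F_i(l')\big)\ge\mu\sum_i|v_i|^2. \tag{5}$$

Indeed, the three terms of $F_i^k$ contribute at least $2\mu$, $0$, and $-\max|q_k''|/N$ times $\sum_i|v_i|^2$.

### A. Beliefs

*Lemma 3:* Let $d_1,\dots,d_N\in[-1,1]^K$, let $\epsilon_j$ be independent fair signs, and put $D=\sum_j\epsilon_jd_j$. For $u\in\mathbb R^K$ and $b\in\mathbb R^N$ with $|b|\le1$,

$$E\big[e^{b\cdot\epsilon}e^{-|D-u|^2/s^2}\big]\le6\,Ee^{-|D|^2/s^2}.$$

*Proof:* Let $\omega\sim\mathcal N(0,\sigma^2I_K)$ with $\sigma^2=2/s^2$, so that $e^{-|D|^2/s^2}=E_\omega e^{\mathrm i\omega\cdot D}$. Put

$$\vartheta_j=\omega\cdot d_j,\qquad \Xi=\sum_j\sin^2\vartheta_j,\qquad J=E_\omega e^{-\Xi/2}.$$

We have

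$$\big|Ee^{\epsilon_j(b_j+\mathrm i\vartheta_j)}\big|^2=1+\sinh^2b_j-\sin^2\vartheta_j\le e^{2b_j^2-\sin^2\vartheta_j}.$$

Hence the left side of the claim is at most $eJ$.

Let $\nu$ be the law of $\omega$ reweighted by $e^{-\Xi/2}/J$. Then $Ee^{-|D|^2/s^2}=JE_\nu\varrho$, where $\varrho=e^{\Xi/2}\prod_j\cos\vartheta_j\in[-1,1]$. It suffices to show that $E_\nu\varrho\ge1/2$.

The function $e^{-\Xi/2}=\prod_je^{(\cos2\vartheta_j-1)/4}$ is the characteristic function of a compound Poisson vector $Y$. As in Banaszczyk's bound for lattice Gaussians [22], we use

$$E_\omega\big[|\omega|^2e^{\mathrm i\omega\cdot Y}\big]=(K\sigma^2-\sigma^4|Y|^2)e^{-\sigma^2|Y|^2/2}\le K\sigma^2E_\omega e^{\mathrm i\omega\cdot Y}.$$

Thus $E_\nu|\omega|^2\le K\sigma^2$, and the ball $\Omega=\{|\omega|^2\le10K\sigma^2\}$ has $\nu$-mass at least $0.9$.

On $\Omega$ we have $\vartheta_j^2\le1/(500K)$, so $\omega\cdot\nabla\Xi=\sum_j\vartheta_j\sin2\vartheta_j\ge\Xi$. The vector field $\omega$ times the density of $\nu$ has nonnegative flux out of $\Omega$. The divergence theorem gives $\int_\Omega(K-\Xi/2)\,d\nu\ge0$. Hence $\Omega\cap\{\Xi\le20K\}$ has mass at least $0.8$. On this set,

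$$\log\varrho\ge-\tfrac12\sum_j\sin^4\vartheta_j\ge-0.02.$$

Therefore $E_\nu\varrho\ge0.8\cdot0.98-0.2>1/2$. □

The next lemma is a bound of the type known as spectral independence [23]. Its proof uses the method of duplicate variables [24].

*Lemma 4:* Let $\Pi$ be a product law of $(w_1,\dots,w_N)$, let $a_j(w_j)\in[0,1]^r$ with $r\le K$, and for $\eta\in\mathbb R^r$ define

$$\pi_\eta(dw)=Z(\eta)^{-1}\exp\Big(-\frac{|\eta-\sum_ja_j(w_j)|^2}{2s^2}\Big)\Pi(dw).$$

Let $G=\sum_jg_j(w_j)$ with bounded $g_j$. Under $\pi_\eta$:

1. $\mathrm{Var}\,G\le12\sum_j\mathrm{Var}\,g_j$.
2. If $0\le g_j\le1$, then $Ee^{\tau(G-EG)}\le e^{2N\tau^2}$ for all $\tau$, and $Ee^{\tau G}\le e^{3\tau EG}$ for $0\le\tau\le1/12$.
3. $E(d\pi_{\eta+u}/d\pi_\eta)^2\le6e^{|u|^2/s^2}$.

*Proof:* For two samples $w,w'$, put

$$M=\sum_j\frac{a_j(w_j)+a_j(w_j')}2,\quad d_j=\frac{a_j(w_j)-a_j(w_j')}2,\quad b_j=g_j(w_j)-g_j(w_j').$$

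Exchanging $w_j$ and $w_j'$ whenever $\epsilon_j=-1$ preserves $\Pi\otimes\Pi$, $M$, and $|b|$. After the exchange, the product of the two Gaussian weights is $e^{-|\eta-M|^2/s^2}e^{-|D|^2/s^2}$, and $G(w)-G(w')=b\cdot\epsilon$.

Apply Lemma 3 to $\pm b/|b|$, padding the $d_j$ with zeros, and use $t^2\le e^t+e^{-t}$. This gives

$$E_\epsilon\big[(b\cdot\epsilon)^2e^{-|D|^2/s^2}\big]\le12|b|^2E_\epsilon e^{-|D|^2/s^2}.$$

Integration over $w,w'$ proves part 1.

Reweighting by $e^{\tau G}$ only changes the product law $\Pi$. By part 1, $\Lambda(\tau)=\log Ee^{\tau G}$ therefore satisfies $\Lambda''\le3N$ and $\Lambda''\le12\Lambda'$. Integration proves part 2.

The expectation in part 3 equals $e^{|u|^2/s^2}Z(\eta+2u)Z(\eta)/Z(\eta+u)^2$. After the exchange, the integrand of $Z(\eta+2u)Z(\eta)$ is $e^{-|\eta+u-M|^2/s^2}e^{-|D-u|^2/s^2}$. Lemma 3 with $b=0$ bounds its integral by $6Z(\eta+u)^2$. □

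Let $f$ be the $\mathcal N(0,s^2)$ density and $\mathbb P$ the prior law of the signals. A profile $x$ induces the law

$$Q(dw,dy)=\mathbb P(dw)\prod_kf(\xi^k)\,dy,\qquad \xi^k=y^k-\sum_jx_j^k.$$

All these laws have the same null sets. For $1\le k\le K+1$, with $w^{\le K+1}=w$, define

$$\mathcal P^k=\sigma(w_0^{\le k},y^{<k}),\qquad\mathcal F_i^k=\sigma(w_0^{\le k},w_i^{\le k},y^{<k}),\qquad\mathcal G^k=\sigma(w,y^{<k}).$$

The following facts hold for every profile.

- **(F1)** Given $\mathcal G^k$, the noise $\xi^k$ has density $f$.
- **(F2)** Given $\mathcal P^k$, or given $(w_0,y^{<k})$, the private signals have a law of the form in Lemma 4.
- **(F3)** Given $(w^{\le k},y^{<k})$, and hence also given $\mathcal F_i^k$, the pair $(w_0,w_i)$ has its prior conditional law given $(w_0^{\le k},w_i^{\le k})$.
- **(F4)** If $X\ge0$ does not depend on $w_i$, then $E[X\mid\mathcal F_i^k]^2\le7E[X^2\mid\mathcal P^k]$.

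The first three are read from the formula for $Q$. For (F4), condition on $\mathcal P^k$ and compare the laws of $(w_{-i},y)$ for two values $w_i,w_i'$. Consumer $i$'s loads differ by at most one in each slot. By Lemma 4.3, the past slots contribute a factor of at most $6e^{(k-1)/s^2}$ to the second moment of the likelihood ratio. Each later slot contributes at most $e^{1/s^2}$. The product is below $7$. Apply Cauchy–Schwarz and average over $w_i$ and $w_i'$.

Suppose $\tilde Q$ has the same form as $Q$ with $\xi^k+\Delta^k$ in place of $\xi^k$, where $\Delta^k$ is bounded and $\mathcal G^k$-measurable. Then (F1) gives

$$\mathrm{KL}(Q\|\tilde Q)=E|\Delta|^2/(2s^2). \tag{6}$$

Call $X$ *small given* $\mathcal A$ if $E[e^{NX^2/C}\mid\mathcal A]\le2$ almost surely. Jensen's inequality gives the following rules.

- If $X$ is small given $\mathcal A$, then $\|X\|_{\mathcal A}\le C/\sqrt N$, and $X$ is small given every coarser $\sigma$-field.
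- If $X$ is small given $\mathcal A$, so is $\|X\|_{\mathcal B}$ for every $\mathcal B\supset\mathcal A$.
- A sum of $O(K)$ small variables is small.

By (F4), if $X$ is small given $\mathcal P^k$ and lies within $C/N$ of a variable that does not depend on $w_i$, then $X$ is small given $\mathcal F_i^k$.

### B. Equilibrium Condition

*Lemma 5:* A profile $x$ is a Nash equilibrium if and only if, for all $i,k$, almost surely,

$$E\big[F_i^k(x)+c_i(x)\xi^k/s^2\,\big|\,\mathcal F_i^k\big]\,(u-x_i^k)\ge0\quad\text{for all }u\in S_i^k. \tag{7}$$

*Proof:* Let $x'$ be obtained by replacing $x_i$ with $x_i+v$, and let $Q',E'$ be its law and expectation. Regard all strategies as functions of $(w,y)$. By (5),

$$c_i(x')-c_i(x)=F_i(x)\cdot v+R,\qquad \tfrac\mu2|v|^2\le R\le C|v|^2.$$

Put $Y^k=E[c_i(x)\mid\mathcal G^k]$ and $\zeta^k=E[c_i(x)\xi^k/s^2\mid\mathcal G^k]$. Both are bounded by $C$. Since $\int|f''|\le2/s^2$,

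$$E'[Y^{k+1}\mid\mathcal G^k]-Y^k=\int Y^{k+1}\big(f(\xi^k-v^k)-f(\xi^k)\big)dy^k$$

differs from $v^k\zeta^k$ by at most $C(v^k)^2/s^2$. Also $Y^{K+1}=c_i(x)$ and $E'Y^1=J_i(x)$. Summing over $k$ gives

$$J_i(x')-J_i(x)=E'R+\sum_kE'\big[v^k\,E'[F_i^k(x)+\zeta^k\mid\mathcal F_i^k]\big]$$

up to an error of $CE'|v|^2/s^2$.

By Lemma 2.1, Lemma 2.3, and (6), replacing the inner $E'$ by $E$ changes the sum by at most $CE'|v|^2/s$. The inner expectation then becomes the one in (7).

If (7) holds, it follows that $J_i(x')-J_i(x)\ge(\mu/2-C/s)E'|v|^2\ge0$. Conversely, let $x$ be an equilibrium. Take $v$ to be zero except for $v^k=\tau(u-x_i^k)\mathbf 1_A$, where $A\in\mathcal F_i^k$ and $u$ is an endpoint of $S_i^k$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives (7). □

### C. Influence of Future Prices

*Lemma 6:* Suppose $x$ satisfies (7). Fix $i$ and $k\le K$, and let $\phi$ be $c_i$ or a component of $F_i$. Then

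$$\phi(x)=\phi_{[k]}+\hat\phi+\sum_{t=k}^KR^t, \tag{8}$$

where all terms are bounded and:

- $\phi_{[k]}$ is a function of $(w_0,w_i,y^{<k})$;
- $\hat\phi$ is small given $\mathcal F_i^k$;
- $R^t$ is a function of $(w_0,w_i,y^{\le t})$ that averages to zero under the prior conditional law of $(w_0,w_i)$ given $(w_0^{\le t+1},w_i^{\le t+1})$.

*Proof:* *Step 1: Plans.* For $k\le K+1$, consider the profiles $z$ that agree with $x$ before slot $k$ and ignore $y^{\ge k}$. Among them, minimize (4) under $Q$, now with $m=E[\bar z\mid w_0,y^{<k}]$. The objective is continuous and convex on a bounded closed convex subset of $L^2(Q)$, so a minimizer exists. Define

$$v=x-z,\qquad e=|\bar z-m|+\tfrac1N,\qquad\Theta_j=|v_j|+|\bar x-m|+\tfrac1N.$$

We add a subscript $[k]$ when the starting slot matters. By (F2) and Lemma 4.2, $e_{[k]}$ is small given $\mathcal P^k$. Note that $z_{[K+1]}=x$.

Put $G_j^r=\partial_rV_j(z_j)+q_r(m^r)$. For $r\ge k$, optimality gives

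$$E[G_j^r\mid w_0^{\le r},w_j^{\le r},y^{<k}]\,(u-z_j^r)\ge0\quad\text{for }u\in S_j^r.$$

Since $G_j^r$ is a function of $(w_0,w_j,y^{<k})$, (F3) allows us to condition on $\mathcal F_j^r$ instead.

Add this inequality at $u=x_j^r$ to (7) at $u=z_j^r$. By (F1), we may subtract from $c_j(x)$ its value at $(z_j,m)$. Cauchy–Schwarz then gives

$$v_j^r\,E[F_j^r(x)-G_j^r\mid\mathcal F_j^r]\le\frac Cs\,|v_j^r|\,\|\Theta_j\|_{\mathcal F_j^r},\qquad r\ge k. \tag{9}$$

Pointwise, $|F_j(x)-G_j|\le C\Theta_j$ and $\sum_j\Theta_j^2\le C(\sum_j|v_j|^2+Ne^2)$. From (5) and the strong convexity of $V_i$,

$$\sum_jv_j\cdot(F_j(x)-G_j)\ge\mu\sum_j|v_j|^2-Ce\sum_j|v_j|,$$

$$v_i\cdot(F_i(x)-G_i)\ge\mu|v_i|^2-C\big(|\bar x-m|+\tfrac1N\big)|v_i|.$$

Let $k\le K$ and $t\in\{k,k+1\}$. Condition the first inequality on $\mathcal P^t$ and the second on $\mathcal F_i^t$. On the left sides, bound the terms with $r\ge t$ by (9) and the earlier terms by $C\Theta_j|v_j^{<t}|$. Apply Cauchy–Schwarz and absorb the terms with a factor $C/s$. The result is

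$$E\Big[\sum_j|v_j|^2\,\Big|\,\mathcal P^t\Big]\le C\,E\Big[\sum_j|v_j^{<t}|^2+Ne^2\,\Big|\,\mathcal P^t\Big], \tag{10}$$

$$\|v_i\|_{\mathcal F_i^t}\le C\big(|v_i^{<t}|+\|\bar x-m\|_{\mathcal F_i^t}+\tfrac1N\big). \tag{11}$$

*Step 2: The average load.* Since $v^{<k}=0$, (10) with $t=k$ gives $E[\sum_j|v_j|^2\mid\mathcal P^k]\le C$. The second bound of Lemma 4.2, with $g_j=(v_j^k)^2$, shows that $(N^{-1}\sum_j(v_j^k)^2)^{1/2}$ is small given $\mathcal P^k$.

Now (10) with $t=k+1$ shows that $\|\bar x-m_{[k]}\|_{\mathcal P^{k+1}}$ is small given $\mathcal P^k$. In particular, $\|\bar x-m_{[k]}\|_{\mathcal P^k}\le C/\sqrt N$. This last bound also holds for $k=K+1$, because $e_{[K+1]}$ is small. By the triangle inequality,

$$\rho_k:=\|m_{[k+1]}-m_{[k]}\|_{\mathcal P^{k+1}}$$

is small given $\mathcal P^k$, and hence given $\mathcal F_i^k$. By (F3), replacing $\mathcal P^{k+1}$ by $\mathcal F_i^{k+1}$ does not change $\rho_k$.

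Also, $e_{[K+1]}$ is small given $\mathcal F_i^{K+1}$, since it depends on $w_i$ only through $x_i/N$. From

$$\bar x-m_{[k]}=\bar x-m_{[K+1]}+\sum_{t=k}^K(m_{[t+1]}-m_{[t]})$$

we obtain

$$\|\bar x-m_{[k]}\|_{\mathcal F_i^{k+1}}\le\rho_k+C/\sqrt N. \tag{12}$$

*Step 3: The individual load.* By (12) and (11) with $t=k$, we have $|v_i^k|\le C/\sqrt N$. Then (11) with $t=k+1$ shows that

$$\|\Theta_{i,[k]}\|_{\mathcal F_i^{k+1}}\text{ is small given }\mathcal F_i^k,\qquad \|\Theta_{i,[k]}\|_{\mathcal F_i^k}\le C/\sqrt N. \tag{13}$$

The second statement also holds for $k=K+1$.

Let $\phi_{[t]}$ be $\phi$ evaluated at $(z_{i,[t]},m_{[t]})$, and put

$$A^t=E[\phi_{[t+1]}-\phi_{[t]}\mid\mathcal F_i^{t+1}],\qquad R^t=\phi_{[t+1]}-\phi_{[t]}-A^t.$$

By (F3), $R^t$ has the stated property. Since $|\phi_{[t+1]}-\phi_{[t]}|\le C(\Theta_{i,[t]}+\Theta_{i,[t+1]})$, (13) shows that $A^t$ is small given $\mathcal F_i^t$. Finally, $|\phi(x)-\phi_{[K+1]}|\le Ce_{[K+1]}$. Hence $\hat\phi=\phi(x)-\phi_{[K+1]}+\sum_{t=k}^KA^t$ is small given $\mathcal F_i^k$. □

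### D. Uniqueness

Let $x$ and $x'$ satisfy (7), and let $Q,E$ refer to $x$. Define recursively in $k$

$$\tilde x^k(w,y)=x'^k(w,\,y^{<k}-h^{<k}),\qquad h^k=E\Big[\sum_j(x_j^k-\tilde x_j^k)\,\Big|\,\mathcal P^k\Big].$$

The triangular shift $(w,y)\mapsto(w,y-h)$ is a bijection. It preserves $\mathbb P(dw)\,dy$ and all the $\sigma$-fields used above.

Let $\tilde Q$ be the pullback of the law of $x'$. It has the same form as $Q$, with noise

$$\tilde\xi^k=y^k-h^k-\sum_j\tilde x_j^k=\xi^k+\Delta^k.$$

Facts (F1) and (F3), condition (7), and Lemma 6 carry over to $(\tilde x,\tilde Q,\tilde\xi)$.

Put $v=x-\tilde x$ and $\delta^2=\sum_iE|v_i|^2$. By the choice of $h^k$, the variable $\Delta^k$ is $\sum_jv_j^k$ centered given $\mathcal P^k$. Lemma 4.1, (F2), and (6) give

$$E|\Delta|^2\le12\delta^2,\qquad\mathrm{KL}(Q\|\tilde Q)\le6\delta^2/s^2. \tag{14}$$

Fix $i,k$, write $\mathcal F=\mathcal F_i^k$, and define

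$$\varepsilon_i^k=\tilde E\big[F_i^k(\tilde x)+c_i(\tilde x)\tilde\xi^k/s^2\,\big|\,\mathcal F\big]-E\big[F_i^k(\tilde x)+c_i(\tilde x)\xi^k/s^2\,\big|\,\mathcal F\big].$$

Insert (8) for $F_i^k(\tilde x)$ and $c_i(\tilde x)$. The terms $\phi_{[k]}$ cancel by (F3) for $F_i^k$, and vanish by (F1) for $c_i$. The terms $R^t$ vanish under both laws by (F3), since $\xi^k$ and $\tilde\xi^k$ are functions of $(w^{\le t+1},y^{\le t})$. Thus

$$\varepsilon_i^k=\tilde E[\hat F+\hat c\,\tilde\xi^k/s^2\mid\mathcal F]-E[\hat F+\hat c\,\xi^k/s^2\mid\mathcal F],$$

where $\hat F$ and $\hat c$ are small given $\mathcal F$ under $\tilde Q$.

Let $\kappa=\mathrm{KL}(Q(\cdot|\mathcal F)\|\tilde Q(\cdot|\mathcal F))$. Lemma 2.2 gives

$$E[\hat F^2+\hat c^2\mid\mathcal F]\le C(1+\kappa)/N.$$

Where $\kappa\ge1$, Cauchy–Schwarz applied to each of the two expectations gives $|\varepsilon_i^k|\le C\sqrt{\kappa/N}$.

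Where $\kappa<1$, put $W=\hat F+\hat c\,\tilde\xi^k/s^2$ and write

$$\varepsilon_i^k=\tilde E[W\mid\mathcal F]-E[W\mid\mathcal F]+E[\hat c\,\Delta^k\mid\mathcal F]/s^2.$$

Under $\tilde Q(\cdot|\mathcal F)$, the variable $\tilde\xi^k/s$ is standard Gaussian. The inequality $2|ab|\le a^2+b^2$ therefore gives $\tilde E[e^{\sqrt N|W|/C}\mid\mathcal F]\le2$. Apply Lemma 2.4 to $W$ and Cauchy–Schwarz to the last term.

In both cases,

$$(\varepsilon_i^k)^2\le\frac CN\big(\kappa+E[(\Delta^k)^2\mid\mathcal F]/s^2\big).$$

By Lemma 2.1 and (14),

$$\sum_{i,k}E(\varepsilon_i^k)^2\le C\delta^2/s^2. \tag{15}$$

Now add (7) for $x$ at $u=\tilde x_i^k$ and (7) for $\tilde x$ at $u=x_i^k$. Both hold $Q$-almost surely. Integrating under $Q$ and using (5) gives

$$\mu\delta^2\le\sum_{i,k}E\Big[|v_i^k|\Big(\frac1s\|c_i(x)-c_i(\tilde x)\|_{\mathcal F_i^k}+|\varepsilon_i^k|\Big)\Big]\le\frac Cs\,\delta^2.$$

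The last step uses (15) and $\sum_iE(c_i(x)-c_i(\tilde x))^2\le C\delta^2$. For $s>C/\mu$, we obtain $\delta=0$. Then $h=0$, and $x=x'$ almost everywhere.

### E. Existence

Omit the randomizing variables for the moment, and keep only signal histories of positive probability. Following the common-information approach [25], call the list of loads $x_j^k$, over all $j$ and all $w_j^{\le k}$, a *table* for slot $k$. Given $w_0^{\le k}$, the tables form a compact convex set of finite dimension. A *state* $\chi$ at slot $k$ consists of $w_0^{\le k}$, $y^{<k}$, and the tables used earlier.

A state and a continuation profile determine a conditional law of $(w,y)$, which satisfies (F1)–(F4) from slot $k$ on. Parts C and D use (7) only in the slots that remain to be played. They therefore show that, from any state, at most one continuation satisfies (7).

We construct continuous maps $\Gamma^K,\dots,\Gamma^1$ from states to tables such that following them satisfies (7) from every state. Suppose $\Gamma^{k+1},\dots,\Gamma^K$ are given. From the state $\chi$, use a table $a$ in slot $k$ and these maps afterward. Let $\Psi(\chi,a)$ list the conditional expectations in (7) for slot $k$.

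Each entry of $\Psi$ is a finite sum over $w$, with continuous posterior weights, of integrals over $\xi^k,\dots,\xi^K$. The integrands are continuous and bounded by $C(1+|\xi^k|)$. Hence $\Psi$ is continuous.

Lemma 1 gives a table that satisfies (7). This table is unique, because the continuation is unique and every private history has positive posterior probability. Call it $\Gamma^k(\chi)$. The map $\Gamma^k$ has a closed graph and values in a compact set, so it is continuous.

The resulting profile satisfies (7). It still does so when the independent randomizing variables are restored. By Lemma 5 it is a Nash equilibrium, and by Lemma 5 and Part D it is the only one. □

## APPENDIX B
## PROOF OF THEOREM 2

*Part 1.* Let $K=2$. Suppose early consumer $i$ uses the load $u_0+\alpha w_i$ in slot 1. Put $Z=\sum_{i\le n}w_i$, so that $y^1=nu_0+\alpha Z+\xi^1$. Define

$$\varphi(y^1)=E[Z\mid y^1],\qquad M(\alpha)=E\,\mathrm{Var}(Z\mid y^1).$$

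The function $M$ is even and continuous, and $M(0)=n/4$. The estimator $(y^1-nu_0)/\alpha$ shows that $M(\alpha)\le s^2/\alpha^2$.

The late consumers have convex quadratic costs. Their first-order conditions hold when each uses $(2-\lambda\varphi)/(3+\lambda)\in(0,1)$. Up to a constant, an early consumer with load $u$ then has cost

$$(u-1)^2+\lambda u^2+(1-\lambda)\Big(u_0+\frac\alpha2\Big)u-\frac{\lambda w_i}{3+\lambda}\,E\big[\varphi(y^1+u-u_0-\alpha w_i)\,\big|\,w_i\big]. \tag{16}$$

We have $\varphi'=\alpha\,\mathrm{Var}(Z\mid y^1)/s^2$. The symmetry $(w,\xi^1)\mapsto(1-w,-\xi^1)$ gives $E[\mathrm{Var}(Z\mid y^1)\mid w_i=1]=M(\alpha)$. The first-order conditions of the two types are therefore equivalent to

$$(3+\lambda)u_0=2-\frac{(1-\lambda)\alpha}2,\qquad\alpha\Big(\frac{M(\alpha)}n-2(1+\lambda)(3+\lambda)s^2\Big)=0.$$

Since $6s^2\le2(1+\lambda)(3+\lambda)s^2\le1/9$, there are solutions $\alpha=0$ and $\alpha=\pm\alpha_*$ with $0<\alpha_*\le(6n)^{-1/2}$. For large $n$, the corresponding loads are interior.

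To check convexity of (16), write

$$E[\varphi(y^1+d)-n/2\mid w_i=1]=E\big[(\varphi(y^1)-n/2)\,e^{d\xi^1/s^2-d^2/(2s^2)}\,\big|\,w_i=1\big].$$

By Cauchy–Schwarz and $\mathrm{Var}\,\varphi\le n/4$, its second derivative in $d\in[-1,1]$ is $O(\sqrt n)$ for fixed $s$. The second derivative of (16) is thus at least $2-O(n^{-1/2})$. All three solutions are Nash equilibria for large $n$.

*Part 2.* We first bound $\alpha_*$ from below. Lemma 2.3 with $a^2=n/4$, applied to the posterior and prior of $Z$, gives

$$\frac n4-M(\alpha)=\mathrm{Var}\,\varphi\le\frac n2\,I(Z;y^1)\le\frac{\alpha^2n^2}{16s^2}.$$

Here the mutual information satisfies $I(Z;y^1)\le\alpha^2\mathrm{Var}Z/(2s^2)$. Since $M(\alpha_*)\le n/9$, it follows that $\alpha_*\ge s/\sqrt n$.

Put $u^\circ=2/(3+\lambda)$ and $\psi(u)=(u-1)^2+u^2$. The mean early load is $u^\circ+(1+\lambda)\alpha/(3+\lambda)$. Before $w_i$ is known, an early consumer's expected cost is $\psi$ at this mean, plus terms that are even in $\alpha$. For the second slot, evenness follows from $E[w_i\varphi]=(EZ^2-M(\alpha))/n$. The costs in the equilibria $\pm\alpha_*$ therefore differ by

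$$g_0=2\psi'(u^\circ)\frac{1+\lambda}{3+\lambda}\,\alpha_*\in[\alpha_*/3,\ \alpha_*]$$

for large $n$.

We amplify this gap in the spirit of [16]. Take two equilibria in which each early consumer's cost differs by $g\in(0,s^2]$, and add a slot in front. All early consumers use a load $u$ there. Play continues with one equilibrium if $y^1\le nu$ and with the other otherwise. Up to a constant, a deviation to $u+d$ costs

$$(u+d-1)^2+\lambda(u+d)(nu+d)\pm g\,\Phi(d/s),$$

where $\Phi$ is the standard normal distribution function. The sign records which continuation follows a high reading.

This cost is convex because $|\Phi''|\le1/4$. It is minimized at $d=0$ when

$$u=u^\circ\mp\eta,\qquad\eta=\frac{g}{(3+\lambda)s\sqrt{2\pi}}.$$

Both loads are interior, and the deviation does not alter the continuation game. We thus obtain two equilibria of the longer game. Each uses both continuations with probability $1/2$, so their cost gap is

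$$g'=2\eta\,\psi'(u^\circ)=\frac{4(1-\lambda)}{(3+\lambda)^2\sqrt{2\pi}}\,\frac gs.$$

For large $n$, $2g\le g/(6s)\le g'\le g/(5s)$.

Start from $g_0$, which is below $s^3$ for large $n$, and add slots until the gap first exceeds $s^3$. This takes $O(\log n)$ slots, and the gap is then at most $s^2/5$. One more slot gives two equilibria whose total first-slot loads differ by $2n\eta\ge s^2N/12$. □

## APPENDIX C
## PROOF OF THEOREM 3

The price-taking plan is the plan of Lemma 6 with starting slot $k=1$. By (13),

$$E\big(|x_i-z_i|+|\bar x-m|\big)^2\le C/N.$$

Both assertions follow. □
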